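# The approximation threshold of partial vertex cover in regular linear hypergraphs with large edges

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a hypergraph with $m$ edges that is $l$-uniform, $\Delta$-regular and linear, and put $R=\Delta/\ln l$. The $k$-partial vertex cover problem asks for the fewest vertices that together meet $k$ edges. El Ouali, Fohlin and Srivastav suggested that large edges make this problem easy to approximate. We determine the scale on which this happens. For $k=\lceil\gamma m\rceil$ and $l$ at least a fixed power of $\ln\Delta$, the best polynomial-time approximation ratio is
$$(1+o(1))\min\Big\{\frac1\gamma\ln\frac1{1-\gamma},\ \ln R\Big\}\qquad\text{as }R\to\infty,$$
unless P = NP. The achievable ratio tends to 1 as $R\to0$. For $k=m$, fixed $\beta<1$ and large $l\le e^{\beta\Delta}$, it stays bounded away from 1 unless P = NP. The lower bounds hold for every fixed girth, hence also for uncrowded hypergraphs. The upper bounds rest on a deterministic rounding theorem for fractional covers with small overlap in arbitrary hypergraphs. That theorem interpolates between the Lovász bound, up to an additive constant, and the Frankl–Rödl–Pippenger–Kahn theorem.

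**Keywords** Approximation algorithms · Hardness of approximation · Linear hypergraphs · Partial vertex cover · Derandomization

## 1 Introduction

Let $\mathcal H=(V,\mathcal E)$ have $n$ vertices and $m$ edges. A *$k$-partial vertex cover* is a set of vertices that meets at least $k$ edges, and Opt denotes the least size of such a set. For $k=m$ we speak of a *vertex cover*. This case is the hitting set problem, and it becomes set cover when vertices and edges exchange roles.

The standard guarantees deteriorate as the edge size $l$ and the maximum degree $\Delta$ grow. On the other hand, a large edge can be covered in many ways. El Ouali et al. (2016) suggested that the problem becomes almost exactly solvable once $l$ is large compared with $\Delta$. They singled out $\Delta$-regular, $(4\Delta+1)$-uniform hypergraphs as a test case, and they asked about uncrowded hypergraphs and about derandomization. We show that the suggested effect does occur in regular linear hypergraphs, but on the scale $l=e^{\Theta(\Delta)}$.

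### 1.1 Previous work

The greedy algorithm finds a vertex cover within a factor $1+\ln\Delta$ of the fractional optimum (Lovász 1975; Chvátal 1979). See Gupta et al. (2023) for an account of improvements in the additive term. For partial covers, the ratios $1+\ln\Delta$ (Slavík 1997) and $l$ (Gandhi et al. 2004) are available. Building on Feige (1998), Trevisan (2001) proved that the ratio $\ln\Delta-O(\ln\ln\Delta)$ is NP-hard to achieve.

El Ouali et al. (2016) combine randomized rounding with a repairing step. Their Theorem 4 states the ratio $l(1-\frac{l-1}{4\Delta})$ against the fractional optimum for $l\le4\Delta$, which equals 1 at $l=4\Delta$. That bound cannot hold as stated. Take disjoint triangles and add six private vertices to every edge. Then $l=8$ and $\Delta=2$, and each triangle needs two vertices although its fractional optimum is $3/2$.

A positive effect of large edges is known in extremal combinatorics, where it is stated for the dual hypergraph. For fixed $\Delta$ and $l\to\infty$, an $l$-uniform, $\Delta$-regular linear hypergraph has a vertex cover of size $(1+o(1))m/\Delta$ (Rödl 1985; Frankl and Rödl 1985; Pippenger and Spencer 1989). Still for fixed $\Delta$, Kahn (1996) extended this to fractional covers, Grable (1996) gave a deterministic algorithm, and Alon et al. (1997) obtained polynomial error terms.

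The work closest to ours is by Alon et al. (2003). They obtained the bound $(1+o(1))m/\Delta$ for $\Delta=o(\ln l)$. For $\Delta\ge4\ln l$ they constructed examples that need $\Omega(\ln(\Delta/\ln l))\,m/\Delta$ vertices. The parameter $\Delta/\ln l$ is therefore theirs.

Hardness for linear hypergraphs and hypergraphs of large girth was studied by Kumar et al. (2000), Cohen-Addad et al. (2021) and Guruswami and Sandeep (2020). The last of these papers asks, in its Sect. 1.5, whether linear hypergraphs admit a ratio $c\ln\Delta$ with $c<1$.

### 1.2 Our contribution

Our first result needs neither regularity nor uniformity. Suppose that a fractional cover puts weight at most $\alpha<1$ on the intersection of any two edges, and let $R=\Delta/\ln(1/\alpha)$. We round it deterministically, for arbitrary vertex costs, with a loss of at most
$$\ln R+20\quad\text{if }R\ge1,\qquad\qquad 1+10^4\alpha^{1/(\Delta+8)}\quad\text{if }R\le1$$
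(Theorem 2). The running time is polynomial in the input size and $1/\alpha$. For constant $\alpha$ this is the Lovász bound up to an additive constant. For fixed $\Delta$ and $\alpha\to0$ it is Kahn's theorem. In an $l$-uniform, $\Delta$-regular linear hypergraph it applies with $\alpha=1/l$.

Our second result is a matching lower bound for these hypergraphs, assuming P ≠ NP and $l\ge(\ln\Delta)^K$ for an absolute constant $K$. The reduction is deterministic and works for every fixed girth. Together the two results give the threshold stated in the abstract (Theorem 5). For $k=m$, $\Delta\to\infty$ and P ≠ NP, Theorems 2, 4 and 6 yield the following picture.

| Edge size | Best polynomial-time ratio |
|---|---|
| $l=\Delta^{\Theta(1)}$, for example $l=4\Delta+1$ | $\ln\Delta-\Theta(\ln\ln\Delta)$ |
| $l=\exp(\Delta^a)$, $0<a<1$ | $(1-a+o(1))\ln\Delta$ |
| $l=e^{\beta\Delta}$, $0<\beta<1$ | bounded away from 1, and at most $\ln(1/\beta)+20$ |
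| $l=e^{\omega(\Delta)}$ | $1+o(1)$ |

The first row answers the question of Guruswami and Sandeep in the negative. Compared with Alon et al. (2003), our aims are the exact leading constant, general fractional covers, a deterministic algorithm and matching NP-hardness. We do not determine the exact ratio when $R$ is a constant.

The algorithm is a form of Rödl's nibble in which every round consists of rounding and repairing. We reweight by survival probabilities, as do Ford et al. (2018). The reduction combines the partition gadgets of Lund and Yannakakis (1994) and Feige (1998), the configuration model of Bollobás (1980), and switchings in the spirit of Erdős and Sachs (1963).

### 1.3 Outline of the paper

Section 2 collects notation and tools. Section 3 treats one round of the algorithm and its repetition, and Sect. 4 derives the upper bounds. Section 5 contains the reduction, and Sect. 6 derives the lower bounds.

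## 2 Preliminaries and definitions

### 2.1 Graph-theoretical notions

We write $d(v)$ for the degree of $v$ and $\Gamma(v)$ for the union of the edges containing $v$. A hypergraph has *girth at least $g$* if its vertex–edge incidence graph has no cycle of length less than $2g$. Girth at least 3 means *linear*: two edges share at most one vertex. Girth at least 5 means *uncrowded*.

For $l,\Delta\ge2$ and $g\ge3$, let $\mathcal R_g(l,\Delta)$ be the class of $l$-uniform, $\Delta$-regular hypergraphs of girth at least $g$. In this class $n\Delta=ml$ and $\mathrm{Opt}\ge k/\Delta$.

For a vector $x$ put $x(S)=\sum_{v\in S}x_v$. Let $0<\alpha<1$. An *$(r,\alpha)$-instance* consists of a hypergraph with all degrees at most $r$, costs $c\in\mathbb Q_{\ge0}^V$, and weights $x\in\mathbb Q_{\ge0}^V$ such that
$$x(E)\ge1\ \text{ for all edges }E,\qquad x(E\cap E')\le\alpha\ \text{ for all edges }E\ne E'.$$
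Put $c_x(S)=\sum_{v\in S}c_vx_v$. The *value* of the instance is $c_x(V)$. We say that a ratio $\Lambda$ is *attained on $(r,\alpha)$-instances* if we have a deterministic procedure that returns a vertex cover of cost at most $\Lambda c_x(V)$. Running times are accounted for in the proof of Theorem 2.

To *split to degree $r$* means to replace every vertex $v$ by $\lceil d(v)/r\rceil$ copies, each of cost $c_v$ and weight $x_v$, and to distribute the edges at $v$ among the copies, at most $r$ to each. This preserves every $x(E)$ and increases no $x(E\cap E')$. A cover of the new hypergraph gives a cover of the old one at no greater cost.

### 2.2 Probabilistic tools

**Lemma 1** (conditional expectations, see Alon and Spencer 2000) *Let $F$ be a function of polynomially many independent random variables, each with boundedly many values. Suppose that the conditional expectation of $F$ can be computed in polynomial time whenever some of the variables are fixed. Then an outcome with $F\le\mathbb E(F)$ can be found in polynomial time.*

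**Lemma 2** *Let $S_1,\dots,S_q$ be disjoint sets and let $p_i\in[0,1]$ with $p_i|S_i|$ integral. Let $T$ be the union of independent, uniformly random $p_i|S_i|$-subsets of the $S_i$. Let $T'$ contain each element of each $S_i$ independently with probability $p_i$. Then every function $F\ge0$ satisfies*
$$\mathbb E F(T)\le\prod_i(|S_i|+1)\cdot\mathbb E F(T').$$

*Proof* The set $T$ is distributed as $T'$ conditioned on $|T'\cap S_i|=p_i|S_i|$ for all $i$. An integral mean of a binomial distribution is a mode, so the $i$-th condition has probability at least $1/(|S_i|+1)$. □

### 2.3 Label cover

A *label cover instance* consists of a bipartite graph with sides $U$ and $W$, alphabets $\Sigma$ and $\Theta$, and a map $\pi_{uw}:\Sigma\to\Theta$ for every adjacent pair $uw$. A labelling gives each $u\in U$ a label $\sigma_u\in\Sigma$ and each $w\in W$ a label $\theta_w\in\Theta$. The *value* is the largest fraction of adjacent pairs with $\pi_{uw}(\sigma_u)=\theta_w$ under any labelling. All vertices of $U$ will have the same degree $d_U$, and all vertices of $W$ the same degree $d_W$. We write $U_w$ for the neighbourhood of $w$.

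**Theorem 1** (Arora et al. 1998; Raz 1998; see Feige 1998 for regularity) *There is a constant $K_0\ge1$ such that for every $\delta\in(0,1/2]$ it is NP-hard to distinguish value 1 from value at most $\delta$, on instances with fixed $d_U,d_W,|\Sigma|,|\Theta|\le\delta^{-K_0}$.*

## 3 The algorithm and estimation of mean and variance

We first dispose of small degrees.

**Proposition 1** *The ratio $r$ is attained on $(r,\alpha)$-instances.*

*Proof* Take a cheapest vertex of every edge. Since $x(E)\ge1$ and all degrees are at most $r$,
$$\min_{v\in E}c_v\le c_x(E)\qquad\text{and}\qquad\sum_{E}c_x(E)\le r\,c_x(V).\tag{1}$$
□

### 3.1 The algorithm

Let $\epsilon$ satisfy
$$1/\epsilon\in\mathbb N,\qquad\epsilon\le\min\{1/20,\ 1/(2r)\},\tag{2}$$
and put $\kappa=1-\epsilon+4\epsilon^2$.

**Algorithm 1: One round**

*Input:* an $(r,\alpha)$-instance $(\mathcal H,c,x)$ with $\alpha\le\epsilon^8$.

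1. **Trimming.** Process the edges in turn. While $x(E)>1+\epsilon$ and $E$ has a vertex of degree at least 2, delete such a vertex from $E$. If afterwards $x(E)>1+\epsilon$ still holds, give weight 1 to a cheapest vertex of $E$ and weight 0 to its other vertices.
2. **Rounding.** Put each vertex $v$ into $A$ independently with probability $\epsilon x_v/(1+\epsilon x_v)$. For $S\subseteq V$, let $I(S)$ be the indicator of $A\cap S=\emptyset$, and let $q(S)=\prod_{v\in S}(1+\epsilon x_v)^{-1}$ be its expectation.
3. **Reweighting.** Put $y_v=x_vI(\Gamma(v))/q(\Gamma(v))$ and $Y_E=q(E)\,y(E)$.
4. **Repairing.** Call $E$ *poor* if $I(E)=1$ and $Y_E<1-\epsilon^2$. Form $B$ by taking a cheapest vertex of each poor edge.
5. **Output.** Return $A\cup B$, the hypergraph $\mathcal H'$ of the edges that miss $A\cup B$, and the weights $x'_v=\mu_vx_vI(\Gamma(v))$. Here $\mu_v$ is $1/\big((1+\epsilon)(1-\epsilon^2)q(\Gamma(v))\big)$, rounded up to a multiple of $\epsilon^3$.

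A vertex of degree at least 2 has weight at most $\alpha\le\epsilon$, so the deletions in Step 1 preserve $x(E)\ge1$. Weights are reset only on edges disjoint from all other edges, and by (1) this does not increase the value. Trimming therefore gives an $(r,\alpha)$-instance of no larger value, and its covers are covers of the input.

From now on $\mathcal H$ and $x$ refer to the trimmed instance. We have
$$1\le x(E)\le1+\epsilon,\qquad x(\Gamma(v))\le r(1+\epsilon),\qquad e^{-\epsilon x(S)}\le q(S)\le\frac1{1+\epsilon x(S)}.\tag{3}$$

### 3.2 Computation of expectation and variance

**Lemma 3**

(i) *For every outcome, $x'\le\kappa y$, and $(\mathcal H',c,x')$ is an $(r,e^{\epsilon r}\alpha)$-instance.*

(ii) *$\mathbb E(y_v)=x_v$ and $\mathbb E(Y_E\mid I(E)=1)=x(E)$.*

(iii) *$\mathrm{Var}(Y_E\mid I(E)=1)\le8\epsilon r^2\alpha$.*

*Proof* (i) The number rounded in Step 5 is at least $\epsilon$, so rounding multiplies it by at most $1+\epsilon^2$. Moreover,
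$$\frac{1+\epsilon^2}{(1+\epsilon)(1-\epsilon^2)}\le(1-\epsilon+\epsilon^2)(1+3\epsilon^2)\le\kappa .$$
Hence $x'\le\kappa y$. By (2) and (3),
$$x'_v\le e^{-\epsilon(1-4\epsilon)}e^{\epsilon r+\epsilon/2}x_v\le e^{\epsilon r}x_v,$$
which bounds the weights of intersections. An edge $E$ of $\mathcal H'$ has $I(E)=1$ and is not poor. Thus $y(E)=Y_E/q(E)\ge(1-\epsilon^2)(1+\epsilon)$, and so $x'(E)\ge1$.

(ii) The first identity is immediate. For $v\in E$ put $M_v=\Gamma(v)\setminus E$. Given $I(E)=1$,
$$Y_E=\sum_{v\in E}x_v\frac{I(M_v)}{q(M_v)}.$$
The conditioning does not affect vertices outside $E$, which gives the second identity.

(iii) We have $\mathbb E(I(M_u)I(M_v))=q(M_u)q(M_v)/q(M_u\cap M_v)$. Also $\epsilon x(M_u)\le1$, and $e^a-1\le2a$ for $a\in[0,1]$. The conditional variance therefore equals
$$\sum_{u,v\in E}x_ux_v\Big(\frac1{q(M_u\cap M_v)}-1\Big)\le2\epsilon\sum_{u,v\in E}x_ux_v\,x(M_u\cap M_v)=2\epsilon\sum_{z\notin E}x_z\,x(E\cap\Gamma(z))^2 .$$
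If $z\notin E$, all edges at $z$ differ from $E$, so $x(E\cap\Gamma(z))\le r\alpha$. Finally,
$$\sum_zx_z\,x(E\cap\Gamma(z))=\sum_{u\in E}x_u\,x(\Gamma(u))\le4r.\qquad\square$$

**Lemma 4** *Let $\epsilon$ satisfy (2), and let $s\in\mathbb N$ with $e^{sr}\alpha\le\epsilon^8$. If a rational ratio $\Lambda$ is attained on $(r,e^{sr}\alpha)$-instances, then $s/\epsilon$ additional rounds attain the ratio*
$$1+7\epsilon+e^{-s(1-4\epsilon)}\Lambda$$
*on $(r,\alpha)$-instances.*

*Proof* Consider one round, and suppose that a rational ratio $\Lambda'$ is attained on its output. A poor edge satisfies $I(E)(Y_E-x(E))^2\ge\epsilon^4$. By (1) and Lemma 3(i), the total cost of the resulting cover is at most
$$F=c(A)+\epsilon^{-4}\sum_Ec_x(E)\,I(E)\,(Y_E-x(E))^2+\Lambda'\kappa\,c_y(V).$$
Using Lemma 3, $8r^3\le\epsilon^{-3}$ and $\alpha\le\epsilon^8$, we get
$$\mathbb E(F)\le\big(\epsilon+8r^3\epsilon^{-3}\alpha+\kappa\Lambda'\big)c_x(V)\le(\epsilon+\epsilon^2+\kappa\Lambda')\,c_x(V).$$
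Since $I(S)I(T)=I(S\cup T)$, the function $F$ is a rational linear combination of polynomially many indicators $I(S)$. Their conditional expectations are explicit products. By Lemma 1 we can choose $A$ deterministically with $F\le\mathbb E(F)$.

Now perform $s/\epsilon$ rounds. The intersections have weight at most $e^{sr}\alpha\le\epsilon^8$ throughout. Working backwards from the last round, we attain the ratio
$$\frac{\epsilon+\epsilon^2}{1-\kappa}+\kappa^{s/\epsilon}\Lambda\le\frac{1+\epsilon}{1-4\epsilon}+e^{-s(1-4\epsilon)}\Lambda .$$
The last fraction is at most $1+7\epsilon$. □

## 4 Analysis for small intersections

**Lemma 5** *Let $r$ be a power of two. If $r\le8$ or $\alpha\le e^{-4r}$, then the ratio 8 is attained on $(r,\alpha)$-instances, using at most $8r$ rounds.*

*Proof* For $r\le8$ use Proposition 1. For $r\ge16$ we use induction. Splitting to degree $r/2$ turns an $(r,e^{-2r})$-instance into an $(r/2,e^{-4(r/2)})$-instance of at most twice the value. Hence the ratio 16 is attained on $(r,e^{-2r})$-instances, using at most $4r$ rounds.

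Apply Lemma 4 with $s=2$ and $\epsilon=1/(2r)$. This is allowed because $e^{-2r}\le(2r)^{-8}$ for $r\ge16$. It takes $4r$ more rounds and gives a ratio of at most $1+7/32+16e^{-7/4}<8$. □

**Theorem 2** *Let $0<\alpha<1$ be rational, and let $x$ be a fractional vertex cover of a hypergraph with maximum degree $\Delta$ and nonnegative vertex costs. Suppose that $x(E\cap E')\le\alpha$ for all edges $E\ne E'$. Put $R=\Delta/\ln(1/\alpha)$ and*
$$\rho(\Delta,\alpha)=\begin{cases}\ln R+20,&R\ge1,\\ \min\{20,\ 1+10^4\alpha^{1/(\Delta+8)}\},&R<1.\end{cases}$$
*A vertex cover of cost at most $\rho(\Delta,\alpha)\,c_x(V)$ can be found deterministically, in time polynomial in the input size and $1/\alpha$.*

*Proof* Put $L=\ln(1/\alpha)$.

**Claim 1** For every real $\alpha$ with $R\ge1$, the ratio $\ln R+20$ is attained on $(\Delta,\alpha)$-instances, using $O(\Delta)$ rounds.

*Proof of Claim 1* Choose a power of two $r$ and an integer $t$ with
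$$L/9\le r\le\max\{1,L/4\},\qquad\ln(9R)\le t\le\ln R+4 .$$
We may assume $x_v\le1$ for all $v$. Put each vertex into $A$ independently with probability $1-(1-x_v)^t\le tx_v$. An edge misses $A$ with probability at most $e^{-t}\le r/\Delta$. So the number $d_A(v)$ of missed edges at $v$ has mean at most $r$.

After splitting to degree $r$, the missed edges form an $(r,\alpha)$-instance of value at most $\sum_vc_vx_v(1+d_A(v)/r)$. By Lemma 5, the total cost is at most
$$F=c(A)+8\sum_vc_vx_v\big(1+d_A(v)/r\big).$$
We have $\mathbb E(F)\le(t+16)c_x(V)$, and Lemma 1 applies as before. This proves Claim 1.

In particular, the ratio 20 is attained on $(\Delta,e^{-\Delta})$-instances. These include all instances with $R<1$.

**Claim 2** If $R<1$, the ratio $1+10^4\alpha^{1/(\Delta+8)}$ is attained.

*Proof of Claim 2* Choose an integer $s$ with
$$\frac L{\Delta+8}-6\le s\le\frac L{\Delta+8}-4.$$
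If $s\le0$, the asserted ratio is at least $10^4e^{-6}>20$ and we are done. Otherwise choose an integer $1/\epsilon$ between $20\Delta e^s$ and $40\Delta e^s$. Since $8\ln(40\Delta)\le4\Delta+32$,
$$e^{s\Delta}\alpha\le e^{-8s-4\Delta-32}\le\min\{\epsilon^8,e^{-\Delta}\}.$$
Apply Lemma 4 with $r=\Delta$ and $\Lambda=20$. As $7\epsilon\le0.35e^{-s}$ and $4\epsilon s\le1/(5e)$, the resulting ratio is at most
$$1+22e^{-s}\le1+22e^6\alpha^{1/(\Delta+8)}\le1+10^4\alpha^{1/(\Delta+8)}.$$
This proves Claim 2.

It remains to bound the running time. Claim 2 adds at most $40\Delta se^s$ rounds, and $e^s\le1/\alpha$. Neither trimming nor splitting increases the number of incidences. Apart from resetting weights to 0 or 1, a round only multiplies each weight by a multiple of $\epsilon^3$ in $[0,2]$. So all numbers have polynomial length. □

We now turn to partial covers. Throughout, $\ln\frac1{1-\gamma}$ is read as $\infty$ for $\gamma=1$.

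**Theorem 3** *Let $\mathcal H\in\mathcal R_3(l,\Delta)$, $\gamma\in(0,1]$ and $k=\lceil\gamma m\rceil$. For every fixed $\eta>0$, the $k$-partial vertex cover problem has a deterministic polynomial-time approximation with ratio*
$$\min\Big\{\frac1\gamma\ln\frac1{1-\gamma},\ \rho(\Delta,1/l)\Big\}+\eta .$$
*For $k=m$ the term $\eta$ can be omitted.*

*Proof* The weights $x_v=1/l$ and unit costs form a $(\Delta,1/l)$-instance of value $m/\Delta$. Theorem 2 gives a vertex cover $C$ with $|C|\le\rho(\Delta,1/l)\,m/\Delta$, which settles $k=m$.

Assign each edge to one vertex of $C$ that it contains. The $\lceil\gamma|C|\rceil$ vertices with the most assigned edges form a $k$-partial cover.

For the other term, note that by averaging some vertex meets at least a fraction $l/n=\Delta/m$ of any given set of edges. So the greedy algorithm covers $k$ edges within $\lceil\frac m\Delta\ln\frac1{1-\gamma}\rceil$ steps.

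Since $\mathrm{Opt}\ge\gamma m/\Delta$, the better of the two solutions has the stated ratio with $1/\mathrm{Opt}$ in place of $\eta$. Instances with $\mathrm{Opt}\le1/\eta$ are solved by exhaustive search. □

## 5 The reduction

### 5.1 The construction

Put $K=14K_0+5$. Fix $\epsilon\in(0,1/4]$ and integers $l\ge\epsilon^{-K}$, $\Delta\ge2$ and $g\ge3$. Take a label cover instance from Theorem 1 with $\delta=\epsilon^5/16$. Since $\delta\ge\epsilon^7$,
$$l\ge2|\Sigma||\Theta|,\qquad l\ge8|\Sigma|/\epsilon^3,\qquad\epsilon^{-K}\ge d_U|\Sigma|+2.\tag{4}$$
Let $N$ be a large constant multiple of $\Delta$, and put $Q=d_W^{|\Theta|}$.

For every $w\in W$ and every map $f:\Theta\to U_w$ we create $N$ edges. Let $\mathcal E_w$ consist of the $NQ$ edges created for $w$, so that $m=NQ|W|$.

Each edge has $l$ *slots*, and each slot has a *type* in $(U\times\Sigma)\cup W$. For an edge created for $(w,f)$ the types are as follows.

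- For each $\theta\in\Theta$ there is a *block* of slots indexed by $\sigma\in\Sigma$. Slot $\sigma$ of this block has type $(f(\theta),\sigma)$ if $\pi_{f(\theta)w}(\sigma)=\theta$, and type $w$ otherwise.
- The remaining $l-|\Sigma||\Theta|$ slots have type $w$.

Let $S_\tau$ be the set of all slots of type $\tau$. Its size is a positive multiple of $N$, and
$$|S_{(u,\sigma)}|=\frac{d_UNQ}{d_W}=\frac m{|U|},\qquad \frac{NQl}2\le|S_w|\le NQl.\tag{5}$$
For each type we create a set $V_\tau$ of $|S_\tau|/\Delta$ vertices, and $V$ is their disjoint union. A *filling* assigns to each slot of type $\tau$ a vertex of $V_\tau$, using each vertex exactly $\Delta$ times.

A filling defines a bipartite incidence multigraph whose links are the slots. Call a cycle in it *short* if its length is less than $2g$; a double link counts as a cycle of length 2. A filling without short cycles is a hypergraph in $\mathcal R_g(l,\Delta)$.

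For $C\subseteq V$ put
$$t=\Delta|C|/m,\qquad p_\tau=|C\cap V_\tau|/|V_\tau|.$$
Choose a uniformly random edge of $\mathcal E_w$, and mark each of its slots of type $\tau$ independently with probability $p_\tau$. Let $X_w$ be the number of marks. Its distribution depends on $C$ but not on the filling. Writing $\mathbb E_w$ for the average over $W$, we have
$$\mathbb E_w\mathbb E(X_w)=\frac1m\sum_\tau|S_\tau|p_\tau=t.\tag{6}$$
Call $w$ *good* for $C$ if $X_w$ is a sum of independent nonnegative integer variables, each nonzero with probability at most $\epsilon$.

**Lemma 6**

(i) *If the label cover instance has value 1, then for every filling some set of $m/\Delta$ vertices meets each edge exactly once.*

(ii) *If it has value at most $\delta$, then for every $C$ with $t\le1/\epsilon$, at least $(1-\epsilon)|W|$ elements of $W$ are good.*

*Proof* (i) Given a labelling that satisfies all pairs, take $\bigcup_uV_{(u,\sigma_u)}$. In an edge created for $(w,f)$, this set occupies only the slot $\sigma_{f(\theta_w)}$ of the block $\theta_w$. Its size is $m/\Delta$ by (5).

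(ii) For a random edge of $\mathcal E_w$, the values $f(\theta)$ are independent and uniform in $U_w$. So the numbers of marks in the individual blocks and in the individual remaining slots are independent, and their sum is $X_w$. Put
$$\xi(u,w,\theta)=\min\Big\{1,\sum_{\sigma:\,\pi_{uw}(\sigma)=\theta}p_{(u,\sigma)}\Big\},\qquad y_w=\max_\theta\frac1{d_W}\sum_{u\in U_w}\xi(u,w,\theta).$$
Each summand of $X_w$ is nonzero with probability at most $y_w+|\Sigma|p_w$.

By (4), (5) and (6), $\mathbb E_w(|\Sigma|p_w)\le2t|\Sigma|/l\le\epsilon^2/4$.

To bound $y_w$, put $P_u=\sum_\sigma p_{(u,\sigma)}$. By (5) and (6), the average of $P_u$ is at most $t$. Give $w$ a label $\theta_w$ that attains $y_w$. Give $u$ the label $\sigma$ with probability $p_{(u,\sigma)}/P_u$, or any label if $P_u=0$.

For a random adjacent pair $uw$ write $\xi=\xi(u,w,\theta_w)$. The expected fraction of satisfied pairs is at least $\mathbb E(\xi/P_u)$, where $0/0=0$. By the Cauchy–Schwarz inequality and $\xi\le1$,
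$$(\mathbb E_wy_w)^2=(\mathbb E\xi)^2\le\mathbb E(\xi/P_u)\,\mathbb E(\xi P_u)\le\delta t\le\epsilon^4/16 .$$
Thus $y_w+|\Sigma|p_w$ has average at most $\epsilon^2/2$. Markov's inequality completes the proof. □

### 5.2 Choice of the filling

The next lemma finds one filling in which every set $C$ obeys a bound predicted by independent marking.

**Lemma 7** *Fix $\psi:\{0,\dots,l\}\to\mathbb R$, and let $N$ be a multiple of $\Delta$ that is sufficiently large in terms of $\epsilon,l,\Delta,g,\psi$. In deterministic polynomial time one can find a filling without short cycles such that every $C\subseteq V$ satisfies*
$$\frac1m\sum_E\psi(|E\cap C|)\le\mathbb E_w\ln\mathbb E\big(e^{\psi(X_w)}\big)+\frac{t\ln l+\epsilon^{-K}}\Delta.\tag{7}$$

*Proof* Implicit constants may depend on $\epsilon,l,\Delta,g,\psi$, but not on $N$ or on the size of the label cover instance. As long as double links are present, $|E\cap C|$ counts slots. We start with the random filling given by independent uniform bijections $S_\tau\to V_\tau\times\{1,\dots,\Delta\}$.

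Let $V'_w$ be the union of the sets $V_{(u,\sigma)}$ with $u\in U_w$. Define
$$D_w(C)=\sum_{E\in\mathcal E_w}\psi(|E\cap C|)-NQ\ln\mathbb E\big(e^{\psi(X_w)}\big)-|C\cap V_w|\ln l .$$
This depends on $C$ only through $C\cap(V_w\cup V'_w)$. Put $Z_w=\lceil\max_CD_w(C)\rceil$, and let $Z$ be the number of short cycles.

**Claim 3** $\sum_w\mathbb E(Z_w)\le(d_U|\Sigma|+1)\,m/\Delta+O(|W|\ln N)$.

*Proof of Claim 3* Fix $C$. The slots of type $\tau$ that are filled from $C$ form a uniformly random $p_\tau|S_\tau|$-subset of $S_\tau$. Only $O(1)$ types occur in $\mathcal E_w$, and each has $O(N)$ slots. By Lemma 2 we may pass to independent marks at the cost of a factor $N^{O(1)}$. The edges are then independent, and the inequality of arithmetic and geometric means gives
$$\mathbb E\exp\Big(\sum_{E\in\mathcal E_w}\psi(|E\cap C|)\Big)\le N^{O(1)}\Big(\mathbb E\,e^{\psi(X_w)}\Big)^{NQ}.$$
Hence $\mathbb E(e^{D_w(C)})\le N^{O(1)}l^{-|C\cap V_w|}$. Summing over $C\subseteq V_w\cup V'_w$ yields
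$$\mathbb E(e^{Z_w})\le N^{O(1)}\,2^{|V'_w|}\,(1+1/l)^{|V_w|}.$$
By Jensen's inequality, $\mathbb E(Z_w)\le|V'_w|+|V_w|/l+O(\ln N)$. By (5), $\sum_w|V'_w|=d_U|\Sigma|m/\Delta$ and $\sum_w|V_w|/l\le m/\Delta$. This proves Claim 3.

**Claim 4** $\mathbb E(Z)=O(|W|)$.

*Proof of Claim 4* A cycle of length $2j$ is given by distinct slots $s_1,s'_1,\dots,s_j,s'_j$. Here $s_i$ and $s'_i$ lie in the same edge, while $s'_i$ and $s_{i+1}$ have the same type and receive the same vertex, with indices modulo $j$. There are $O(N^j|W|)$ sequences with the required edges and types. For each of them, the $j$ disjoint pairs all receive equal vertices with probability $O(N^{-j})$. Summing over $j<g$ proves Claim 4.

**Claim 5** From any filling, all short cycles can be removed in polynomial time by changing $O(Z)$ slots.

*Proof of Claim 5* Take a shortest cycle, of length $2j<2g$, and a slot on it that joins an edge $E$ to a vertex $v$. Degrees are bounded and at least $N$ slots have the same type. So one of these slots joins some $E'$ and $v'$ that are both at distance more than $2g$ from $E$ and from $v$. Exchange the vertices in the two slots. This destroys the chosen cycle.

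A new cycle through only one of the two new links contains an old path between $\{E,v\}$ and $\{E',v'\}$, so it is not short. A short cycle through both new links must consist of these links, an old path from $E$ to $v$, and an old path from $E'$ to $v'$. Each path formed a cycle with one of the removed links. Hence the new cycle has length at least $4j$.

There is an integer $b=O(1)$ such that fewer than $b$ short cycles pass through any two given links. Give a short cycle of length $2i$ the weight $b^{g-i}$. Each exchange lowers the total weight by at least 1, so at most $b^gZ$ exchanges occur. This proves Claim 5.

By Claim 5 there is an integer $b'=O(1)$ such that removing the short cycles changes $\sum_E\psi(|E\cap C|)$ by at most $b'Z$, for every $C$. Put $F=\sum_wZ_w+b'Z$. Since $m\ge N|W|$, Claims 3 and 4 and (4) give, for large $N$,
$$\mathbb E(F)\le(d_U|\Sigma|+2)\,m/\Delta\le\epsilon^{-K}m/\Delta.$$

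Now fix such an $N$. Each random bijection has boundedly many values. The function $F$ is a sum of polynomially many integer terms, each depending on boundedly many bijections. In particular, $Z_w$ can be read from a fixed finite table, indexed by the relevant bijections and the maps $\pi_{uw}$ at $w$. So Lemma 1 finds a filling with $F\le\mathbb E(F)$. After its short cycles are removed, every $C$ satisfies
$$\sum_E\psi(|E\cap C|)\le m\,\mathbb E_w\ln\mathbb E\big(e^{\psi(X_w)}\big)+|C|\ln l+\epsilon^{-K}m/\Delta .$$
This is (7). □

## 6 Analysis for regular hypergraphs of large girth

We call a hypergraph produced by Lemma 7 *positive* if the label cover instance has value 1, and *negative* if it has value at most $\delta$. In this section $l$, $\Delta$ and $g\ge3$ are constants, and $R=\Delta/\ln l$.

For a good $w$, let $q_1,q_2,\ldots\le\epsilon$ be the probabilities that the summands of $X_w$ are nonzero, and put $a_w=\sum_iq_i$. Since $1-q\ge e^{-q/(1-q)}$,
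$$a_w\le\mathbb E(X_w),\qquad\Pr(X_w=0)\ge e^{-a_w/(1-\epsilon)}.\tag{8}$$

**Lemma 8** *Let $\lambda\in(0,1]$, and apply Lemma 7 with $\psi(0)=-\lambda$ and $\psi(j)=0$ for $j\ge1$. In a negative hypergraph, every set $C$ with $t\le1/\epsilon$ misses a fraction of the edges that is at least*
$$\Big(1-\frac\lambda2\Big)(1-\epsilon)\,e^{-t/(1-\epsilon)^2}-\frac{t\ln l+\epsilon^{-K}}{\lambda\Delta}.$$

*Proof* The left side of (7) is $-\lambda$ times the missed fraction. On the right side,
$$\ln\mathbb E\big(e^{\psi(X_w)}\big)\le-(1-e^{-\lambda})\Pr(X_w=0)\le-\lambda(1-\lambda/2)\Pr(X_w=0).$$
By Lemma 6(ii), (6) and (8), the average of $a_w$ over the good $w$ is at most $t/(1-\epsilon)$. Jensen's inequality and (8) give $\mathbb E_w\Pr(X_w=0)\ge(1-\epsilon)e^{-t/(1-\epsilon)^2}$. □

**Theorem 4** *Let $R\ge e^4$ and $l\ge(\ln\Delta)^K$. Unless P = NP, vertex cover on $\mathcal R_g(l,\Delta)$ has no polynomial-time approximation with ratio*
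$$\ln R-\ln\Big(\ln R+\frac{(\ln R)^K}{\ln l}\Big)-3 .$$
*This is always $\ln R-O(\ln\ln R)$. It is at least $\ln R-\ln\ln R-4$ if $\ln l\ge(\ln R)^K$.*

*Proof* The assumptions imply $l\ge3$, so $R\le\Delta$. We may therefore take $\epsilon=1/\ln R$ and $\lambda=1$. Put $M=\ln R+(\ln R)^K/\ln l$.

A positive hypergraph has $\mathrm{Opt}=m/\Delta$. Let $C$ be a vertex cover of a negative hypergraph. If $t\le\ln R$, Lemma 8 gives $\frac38e^{-t/(1-\epsilon)^2}\le M/R$, and hence
$$t\ge(1-\epsilon)^2\Big(\ln R-\ln M-\ln\frac83\Big)>\ln R-\ln M-3.$$
The last bound also holds if $t>\ln R$. An algorithm with the stated ratio would thus distinguish positive from negative hypergraphs. □

Negative hypergraphs exist whether or not P = NP. So the proof also shows, unconditionally, that the coefficient of $\ln R$ in Theorem 2 cannot be lowered.

**Theorem 5** *For every $\eta\in(0,1)$ there is an $R_0$ with the following property. Let $R\ge R_0$ and $l\ge(\ln\Delta)^K$, let $\gamma\in(0,1]$ be rational, and put*
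$$\Phi=\min\Big\{\frac1\gamma\ln\frac1{1-\gamma},\ \ln R\Big\}.$$
*On $\mathcal R_g(l,\Delta)$, the $\lceil\gamma m\rceil$-partial vertex cover problem has a deterministic polynomial-time $(1+\eta)\Phi$-approximation. It has no polynomial-time $(1-\eta)\Phi$-approximation unless P = NP.*

*Proof* For large $R_0$ we have $\Phi\ge1$ and $\ln R+20\le(1+\eta/2)\ln R$. The upper bound follows from Theorem 3, applied with $\eta/2$.

If $\gamma\le\eta$, then $\Phi<1/(1-\gamma)\le1/(1-\eta)$, and the lower bound is trivial. So let $\gamma>\eta$ and put $t^*=\gamma\Phi$. Then
$$t^*>\eta,\qquad1-\gamma\le e^{-t^*},\qquad1/R\le e^{-t^*}.$$
Take $\epsilon=\lambda=1/\ln R$, and choose $N$ so that $\gamma N/\Delta$ is an integer. By Lemma 6(i), a positive hypergraph has $\mathrm{Opt}=\gamma m/\Delta$.

It suffices to show that every $\gamma m$-partial cover of a negative hypergraph has $t>(1-\eta)t^*$. This is clear if $t>\ln R$. Otherwise Lemma 8 gives
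$$(1-\epsilon)^2e^{-t/(1-\epsilon)^2}\le1-\gamma+\frac{2(\ln R)^{K+1}}R.\tag{9}$$
In the following two cases, $o(1)$ refers to $R\to\infty$ and is uniform in the other parameters.

If $t^*\le\frac12\ln R$, then $1/R\le R^{-1/2}e^{-t^*}$. The right side of (9) is then at most $(1+o(1))e^{-t^*}$, so $t\ge(1-\epsilon)^2(t^*-o(1))$.

If $t^*>\frac12\ln R$, the right side of (9) is at most $3(\ln R)^{K+1}e^{-t^*}$, so $t\ge(1-\epsilon)^2(t^*-O(\ln\ln R))$.

In both cases $t>(1-\eta)t^*$ once $R_0$ is large enough. □

We finally treat edges of exponential size. Let $h(z)=-z\ln z-(1-z)\ln(1-z)$, and for $\beta\in(0,1)$ put
$$\rho^*(\beta)=\sup_{0<z<1}\frac{h(z)/z}{\beta+\ln(1/z)} .$$
Since $h(z)/z-\ln(1/z)\to1$ as $z\to0$, we have $\rho^*(\beta)>1$.

**Theorem 6** *For every $\beta\in(0,1)$ and every $\rho$ with $1\le\rho<\rho^*(\beta)$ there is an $l_0$ such that, whenever $l_0\le l\le e^{\beta\Delta}$, it is NP-hard to approximate vertex cover on $\mathcal R_g(l,\Delta)$ within the ratio $\rho$.*

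*Proof* Fix $z\in(0,1)$ with $h(z)/z>\rho\,(\beta+\ln(1/z))$. For $\epsilon\le\min\{1/4,1/\rho\}$ put
$$\zeta=1-(1-\epsilon)(1-z),\qquad J=-(1-\epsilon)\ln\big(\epsilon+e^{-h(\zeta)/\zeta}\big).$$
As $\epsilon\to0$ we have $J\to h(z)/z$. Fix $\epsilon$ so small that $J>\rho\,(\beta+\ln(1/z))$. Since $\Delta\ge\ln l$, we can choose $l_0\ge\epsilon^{-K}$ so large that
$$J-\epsilon^{-K}/\Delta>\rho\,(\beta+\ln(1/z)).\tag{10}$$
Apply Lemma 7 with $\psi(0)=\ln\epsilon$ and $\psi(j)=j\ln z$ for $j\ge1$.

Suppose that a negative hypergraph has a vertex cover $C$ with $t\le\rho$. Every edge meets $C$, and $\sum_E|E\cap C|=tm$. So the left side of (7) equals $t\ln z$.

For a good $w$ we have $\mathbb E(z^{X_w})\le\prod_i(1-q_i(1-z))\le e^{-a_w(1-z)}$. With $y=e^{-a_w/(1-\epsilon)}$, it follows from (8) that
$$\mathbb E\big(e^{\psi(X_w)}\big)\le\epsilon+y^{1-\zeta}-y\le\epsilon+e^{-h(\zeta)/\zeta}.$$
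The last step holds because $y^{1-\zeta}-y$ is largest at $y=(1-\zeta)^{1/\zeta}$. For all other $w$, the expectation is at most 1 because $\psi\le0$. Now Lemma 6(ii) and (7) give
$$t\ln z\le-J+t\beta+\epsilon^{-K}/\Delta,$$
which contradicts (10). Hence negative hypergraphs have $\mathrm{Opt}>\rho m/\Delta$, whereas positive ones have $\mathrm{Opt}=m/\Delta$. □

Neither regularity nor linearity can simply be dropped from Theorem 3. By Theorem 4, the ratio $\ln\Delta-O(\ln\ln\Delta)$ is NP-hard on $\mathcal R_g(\Delta,\Delta)$. Adding private vertices makes the edges as large as we like, and preserves the optimum, the girth and the maximum degree. Replacing every vertex by many twins also enlarges the edges, and preserves the optimum and regularity.

## 7 Further work

Two gaps remain for $k=m$. For large $R$ and $\ln l\ge(\ln R)^K$, our bounds are $\ln R-\ln\ln R-4$ and $\ln R+20$, and we do not know the true second-order term. For $l=e^{\beta\Delta}$ with fixed $\beta\ge1$, we do not know whether the best ratio tends to 1 as $\Delta\to\infty$. Theorem 6 rules this out for $\beta<1$ unless P = NP, while Theorem 2 gives the ratio $1+O(e^{-\beta})$ for large $\Delta$.
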